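# Rate-Distortion-Perception Theory for a Semantic Source with Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semantic communication asks the receiver to imitate the distribution of a source that neither terminal observes. Existing rate-distortion-perception theory supplies this distribution in advance. We ask what is achievable when it must be inferred from the block being coded. We consider finite memoryless sources, decoder side information, unlimited common randomness, and a total variation constraint on the whole block. The observation channel is known, and every pair of observations is possible apart from a common component. For this model we give a single-letter characterization of the entire rate-distortion-perception region. Each test channel whose output has the correct marginal contributes a Gaussian density, with precision equal to the Fisher information it delivers to the decoder. The perception loss is the part of the source's own Gaussian density that a mixture of these leaves uncovered. The region applies however small the uncertainty about the distribution is. For binary sources we derive closed forms, including one in which distortion and perception compete for rate although they do not conflict when the distribution is known.

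**Index Terms:** semantic communication, rate-distortion-perception, universal coding, side information, Fisher information.

## I. Introduction

A perception constraint requires the output of a decoder to follow the distribution of the source. Chai, Xiao, Shi and Saad [1] introduced such a constraint into semantic communication. In their model the source $S^n$ is hidden, the encoder observes it indirectly, and the decoder has side information. Their strong perception constraint bounds the total variation (TV) distance between the laws of $S^n$ and its reconstruction by a number $P$. The distribution $p_S$ is given.

A source that is never observed, however, provides no clean samples from which to learn $p_S$. *How well can a receiver imitate a distribution that it must infer from the same indirect, compressed data?* For distortion alone, any consistent estimate of $p_S$ suffices. Under the strong constraint, an error of order $n^{-1/2}$ is already detectable, and this is the order of the best possible error. The message therefore has two tasks: it must describe the symbols and measure their distribution.

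We determine the resulting tradeoff for finite alphabets, unlimited common randomness, and a known observation channel satisfying Assumption 1 below. Theorem 1 gives the region at all rates, distortions and perception levels. Its converse shows that each realization of a block code behaves like one test channel, which governs its rate, its distortion and its statistical precision together. Theorem 2 reduces the region to two test channels for a binary source, and Theorem 3 evaluates it in three cases.

## II. Related Work

### A. Semantic Communication and Perception

Semantic compression was modeled as indirect source coding in [2], and perception constraints were added in [1]. The rate-distortion-perception function of [3] has since been given coding theorems with limited common randomness [4], side information [5], and a Wasserstein constraint [6]. An indirect version appears in [7]. These limits are all computed for a given source distribution. The universal representations of [8] serve many pairs $(D,P)$ for one known source, which is a different notion of universality from ours. We use none of these coding theorems.

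### B. Inference from Indirect or Compressed Data

Under a distortion criterion alone, denoising through a known invertible channel loses nothing asymptotically when the source is unknown [9]. Simulating one experiment from another is Le Cam's deficiency problem [10]. The work closest to ours on that side is sample amplification [11], which computes an exact Gaussian TV error and generates samples by setting a sufficient statistic. We borrow that device. Sample amplification involves neither a rate nor a distortion.

Estimation from compressed data goes back to [12], [13]. The statistic in our scheme is of the type introduced by Han and Amari [14]; see [15] for later bounds and the history of converse attempts. In our converse, the auxiliary variable is a standard mixture of past and future symbols, as in [16]. Choosing a surrogate conditional law for the side information is related to the converse of Wu and Watanabe [17] for hypothesis testing. The Gaussian-prior argument is classical [18].

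## III. Problem Formulation and Main Results

The source is i.i.d. on $\mathcal S=\{0,\dots,k\}$, with $k\ge1$ and all probabilities positive. We identify its law with $\theta=(p_S(1),\dots,p_S(k))$. It passes through a known memoryless channel $p_{XY|S}$ with finite outputs. The variable $X$ contains everything the encoder sees, including its own side information, and $Y$ is the side information of the decoder. Write $p_\theta(x,y)$ for their joint law. Logarithms are natural.

**Assumption 1.** There are partitions $\{\mathcal X_j\}$ and $\{\mathcal Y_j\}$ of the two alphabets such that the support of $p_\theta(x,y)$ is $\bigcup_j\mathcal X_j\times\mathcal Y_j$.

This covers positive $p_\theta(x,y)$, absent side information, and side information shared by both terminals.

**Definition 1.** A code consists of an encoder $(X^n,U)\mapsto M\in\mathcal M$ and a decoder $(M,Y^n,U)\mapsto\hat S^n\in\mathcal S^n$. The real-valued common randomness $U$ is independent of the sources and also carries any private randomness. Distortion is the per-letter average of a function $d:\mathcal S^2\to[0,\infty)$.

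**Definition 2.** The triple $(R,D,P)$ is *universally achievable at $\theta$* if the following holds for every $\epsilon>0$. There is a neighborhood $\mathcal N$ of $\theta$ such that, for all large $n$, one code with $\log|\mathcal M|\le n(R+\epsilon)$ satisfies
$$\mathbb E\,d(S^n,\hat S^n)\le D+\epsilon,\qquad D_{TV}(p_{S^n},p_{\hat S^n})\le P+\epsilon$$
under every source law in $\mathcal N$.

The neighborhood may be arbitrarily small, so this is a weak demand.

Let $\ell_S=\nabla_\theta\log p_S(S)$ and $J_S=\mathbb E[\ell_S\ell_S^\top]=(\operatorname{diag}\theta-\theta\theta^\top)^{-1}$. The score of the observations is $\ell(x,y)=\mathbb E[\ell_S\mid X=x,Y=y]$. Since $p_\theta$ is affine in $\theta$,
$$p_{\theta+v}(x,y)=p_\theta(x,y)\big(1+v^\top\ell(x,y)\big).\tag{1}$$

**Definition 3.** A *test code* $c$ is a pair of kernels $(p_{Z|X},p_{\hat S|ZY})$ with $Z$ finite. Under the source law $\theta$, let $g$ be the coordinatewise least-squares projection of $\ell(X,Y)$ onto the functions of the form $f_1(X,Z)+f_2(Y,Z)$. Put
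$$I(c)=I(X;Z|Y),\quad d(c)=\mathbb E\,d(S,\hat S),\quad q(c)=p_{\hat S},\quad J(c)=\mathbb E[gg^\top].$$
We call $c$ *calibrated* if $q(c)=\theta$. Let $\mathcal K_R$ be the set of triples $(d(c),q(c),J(c))$ with $I(c)\le R$. We identify a test code with its triple.

Projections reduce second moments, so $0\preceq J(c)\preceq J_S$. The set $\mathcal K_R$ is compact and convex, and a bounded alphabet for $Z$ suffices (Lemma 1).

Write $\varphi_J(u)=\sqrt{\det(J/2\pi)}\,e^{-u^\top Ju/2}$, which is zero if $J$ is singular. Set $\psi_c=\varphi_{J(c)}$ if $c$ is calibrated, and $\psi_c=0$ otherwise.

**Definition 4.** The region $\mathcal R(\theta)$ consists of the triples $(R,D,P)$ for which some probability measure $\nu$ on $\mathcal K_R$ satisfies
$$D\ge\int d(c)\,\nu(dc),\qquad P\ge\int_{\mathbb R^k}\Big(\varphi_{J_S}(u)-\int\psi_c(u)\,\nu(dc)\Big)_+du.\tag{2}$$

**Theorem 1.** *Under Assumption 1, $(R,D,P)$ is universally achievable at $\theta$ if and only if it belongs to $\mathcal R(\theta)$.*

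*Proof:* See Appendix A.

**Corollary 1.** *Suppose also that the rows of $p_{X|S}$ are linearly independent. Let $\Theta$ be a compact set of positive source laws, with $(R,D,P)\in\mathcal R(\theta)$ for all $\theta\in\Theta$. Then the neighborhood in Definition 2 can be replaced by all of $\Theta$.*

*Proof:* See Appendix A.

**Observation 1.** The type of a true source block fluctuates on the scale $n^{-1/2}$, with density $\varphi_{J_S}$. A decoder using $c$ can place the type of its output only with precision $J(c)$. An uncalibrated code misses by a constant and covers nothing, but it may have lower distortion. The measure $\nu$ selects one test code for the whole block.

**Observation 2.** If $\theta$ is known exactly, a calibrated test code achieves $(I(c),d(c),0)$ by Step 1 of the scheme in Appendix A. That step also meets the empirical perception constraint of [1] with $P=0$ in the universal sense, by the law of large numbers. The loss in (2) thus arises only when the strong constraint is combined with an uncertain source.

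## IV. Closed-Form Region of a Binary Semantic Source

Let $k=1$ and $\rho(c)=\sqrt{J(c)/J_S}$. With $\phi$ and $\Phi$ the standard normal density and distribution function, define
$$\Psi(\rho,\beta)=\int\big(\phi(u)-\beta\rho\,\phi(\rho u)\big)_+du,\qquad \rho,\beta\in[0,1].$$
Then $\Psi(1,\beta)=1-\beta$, and $\Psi=1$ if $\beta\rho=0$. In the remaining cases,
$$\Psi(\rho,\beta)=2\Phi(u_0)-1-\beta\big(2\Phi(\rho u_0)-1\big),\qquad u_0^2=\frac{-2\log(\beta\rho)}{1-\rho^2}.$$
Let $D_1(R)$ be the least distortion in $\mathcal K_R$, which is the indirect Wyner–Ziv distortion. Let $D_0(R)$ be the least distortion among calibrated members of $\mathcal K_R$.

**Theorem 2.** *For a binary source under Assumption 1, $(R,D,P)$ is universally achievable at $\theta$ if and only if some $\beta\in[0,1]$ and some calibrated $c\in\mathcal K_R$ satisfy*
$$D\ge\beta\,d(c)+(1-\beta)D_1(R),\qquad P\ge\Psi(\rho(c),\beta).$$

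Write $\rho_1^2=\operatorname{Var}\mathbb E[S|X,Y]/\operatorname{Var}S$. Let $H_b$ be the binary entropy, and let $a*t=a(1-t)+t(1-a)$.

**Theorem 3.** *Consider a binary source under Assumption 1.*

*(i) Suppose $\mathbb E[S|X,Y]$ is a function of $X$ plus a function of $Y$, as it is if $S-X-Y$ or $S-Y-X$ is a Markov chain. Then $\mathcal R(\theta)$ is the union over $\beta\in[0,1]$ of the sets*
$$D\ge\beta D_0(R)+(1-\beta)D_1(R),\qquad P\ge\Psi(\rho_1,\beta).$$

*(ii) Suppose that, under $\theta$, $X$ is a uniform bit and $B=X\oplus Y\sim\mathrm{Ber}(a)$ is independent of $X$, with $0<a\le\frac12$. Define $t\in[0,\frac12]$ by $H_b(a*t)-H_b(t)=\min\{R,H_b(a)\}$. The least $P$ achievable at rate $R$, with distortion unconstrained, is*
$$\Psi\Big(\sqrt{\rho_1^2-4t(1-t)\operatorname{corr}(S,B)^2},\;1\Big).$$

*(iii) Let $\theta=\frac12$ and use Hamming distortion. For each symbol, an independent fair coin seen by both terminals selects a mode. In mode 1 the encoder sees $S$. In mode 2 the decoder sees an independent uniform bit $Y'$ and the encoder sees $S\oplus Y'$. Then $\mathcal R(\theta)$ is the union over $t_1,t_2\in[0,\frac12]$ of the sets*
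$$R\ge\log2-\frac{H_b(t_1)+H_b(t_2)}2,\quad D\ge\frac{t_1+t_2}2,\quad P\ge\Psi\Big(\sqrt{\tfrac{1+(1-2t_2)^2}2},\;1\Big).$$

*Proof of Theorems 2 and 3:* See Appendix B.

**Observation 3.** In (i), suppose $D_0(R)>D_1(R)$. Direct observation ($\rho_1=1$) gives a straight distortion-perception boundary ending at $P=0$. For $0<\rho_1<1$ the boundary is strictly convex, because $\partial_\beta\Psi=1-2\Phi(\rho_1u_0)$ increases with $\beta$. It ends at a positive floor that no rate removes.

**Observation 4.** In (ii), perception costs rate even without a distortion constraint. Suppose $Y$ is a uniform bit independent of $S$, and $X=S\oplus Y$. The floor is then $\Psi(1-2t,1)$. It equals one at $R=0$ and first reaches zero at $R=H_b(\theta)$.

**Observation 5.** In (iii), a known source allows $P=0$ together with the least distortion, which is attained at $t_1=t_2$. With an unknown source, mode 1 symbols reveal their statistics at vanishing rate, while mode 2 symbols do not. Improving perception moves rate to mode 2 and raises the distortion.

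## V. Numerical Results

The values below are evaluations of Theorem 3 under Hamming distortion.

Let $S\sim\mathrm{Ber}(1/4)$, with no side information and $R=0$. Then $D_1=1/4$ and $D_0=3/8$. Observation through a binary symmetric channel of crossover $0.1$ gives $\rho_1^2=4/7$.

| $D$ | 1/4 | 5/16 | 11/32 | 3/8 |
|---|---|---|---|---|
| Least $P$, direct observation | 1 | 0.500 | 0.250 | 0 |
| Least $P$, crossover 0.1 | 1 | 0.521 | 0.310 | 0.135 |

It is observed in [1] that side information can make transmission unnecessary. Take $\theta=\frac12$ and a chain $S-X-Y$ with crossovers $0.1$ and $0.2$. With a known source, $\hat S=Y$ has perfect perception. With an unknown source and no message, which amounts to making $X$ constant, the floor is $\Psi(0.48,1)\approx0.340$. A message of vanishing rate lowers it to $\Psi(0.8,1)\approx0.108$, and no positive rate lowers it further.

In case (iii) at half a bit per symbol, the boundary runs from $(D,P)\approx(0.110,0.053)$ to $(0.25,0)$.

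## VI. Conclusions

We have characterized the rate-distortion-perception region of a finite memoryless semantic source whose distribution is uncertain. The Fisher information delivered by the code enters the region alongside its rate and distortion. Limited common randomness, continuous alphabets, unknown observation channels, and supports that violate Assumption 1 are not covered.

## Appendix A: Proof of Theorem 1 and Corollary 1

Write $\gamma_J(A)=\int_A\varphi_J$. We use two published results.

- **Anderson's inequality** [19]. If $A$ is convex and symmetric about the origin and $J\succ0$, then $\gamma_J(A+v)\le\gamma_J(A)$ for all $v$. Consequently $\gamma_J(A)$ is nondecreasing in $J\succ0$.
- **Poisson matching lemma** [20]. Let $(E_v)$ be independent unit exponentials indexed by a finite set. For a distribution $\mu$ on this set, let $v_\mu$ minimize $E_v/\mu(v)$. Then $v_\mu\sim\mu$ and $\Pr(v_{\mu'}\ne v_\mu\mid v_\mu=v)\le\mu(v)/\mu'(v)$.

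### A. Test codes

Let $W(y|x)=p_\theta(y|x)$ and $\bar d(x,y,\hat s)=\mathbb E[d(S,\hat s)\mid X=x,Y=y]$. Let $\Pi$ be the compact set of distributions on $\mathcal X$ supported within a single $\mathcal X_j$. For $\pi\in\Pi$, work on the corresponding rectangle $\mathcal X_j\times\mathcal Y_j$, where $W>0$. Write $\pi(x|y)\propto\pi(x)W(y|x)$ for the posterior.

Choose $f_2$ to minimize $\sum_x\pi(x)\operatorname{Var}_{W(\cdot|x)}[\ell(x,\cdot)-f_2]$ in each coordinate. Put $f_1(x)=\sum_yW(y|x)(\ell(x,y)-f_2(y))$ and $r_\pi=\ell-f_1-f_2$. The quadratic form in $f_2$ is positive definite modulo constants, uniformly in $\pi$. Hence $r_\pi$ is unique, bounded, and Lipschitz in $(\pi,W)$ near the given $W$. For all $x$ and $y$ in the rectangle, the normal equations are
$$\sum_{y'}W(y'|x)\,r_\pi(x,y')=0,\qquad\sum_{x'}\pi(x')W(y|x')\,r_\pi(x',y)=0.\tag{3}$$

**Lemma 1.** *The set $\mathcal K_R$ is compact and convex, and $|\mathcal Z|$ can be bounded in terms of $|\mathcal X|$ and $k$. Allowing $Z$ to be a $\Pi$-valued variable with $p_{X|Z}=Z$ does not enlarge $\mathcal K_R$.*

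*Proof:* The rectangle index is a function of $X$ and also of $Y$, so appending it to $Z$ changes nothing. Then $\pi_Z=p_{X|Z}\in\Pi$ and $g=\ell-r_{\pi_Z}$. Each of $p_X$, $H(X|Y,Z)$, $d(c)$, $q(c)$ and $J(c)$ is the mean of a continuous function of $(\pi_Z,p_{\hat S|Z,Y=\cdot})$, which ranges over a compact set. The set of such means is compact and convex, and Carathéodory's theorem attains each with boundedly many atoms. Fixing $p_X$ and imposing $H(X|Y,Z)\ge H(X|Y)-R$ preserves these properties. ∎

### B. Achievability

Let $\nu$ satisfy (2). By independent sampling from $\nu$ and dominated convergence, some finite mixture with weights $w_j$ on test codes $c_j$ satisfies (2) within $\epsilon$. The common randomness selects one of these, say $c$, for the whole block. Let $\theta'$ denote the true law.

*Step 1: conveying $Z^n$.* Index shared exponentials by pairs $(z^n,m)$, with $1\le m\le L=\lceil e^{n(R+\epsilon/2)}\rceil$. The encoder selects $(Z^n,m)$ using the distribution $\prod_ip_{Z|X}(\cdot|X_i)\times\mathrm{Unif}$. It sends $m$ and the joint type of $(X^n,Z^n)$, which costs $O(\log n)$ further nats. The decoder selects a pair using $\prod_ip_{Z|Y}(\cdot|Y_i)\times\delta_m$, with $p_{Z|Y}$ computed under $\theta$.

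Under every $\theta'$, the tuples $(S_i,X_i,Y_i,Z_i)$ are i.i.d. The probability of not recovering $Z^n$ is at most
$$\mathbb E\min\Big\{1,\;L^{-1}\prod_i\frac{p_{Z|X}(Z_i|X_i)}{p_{Z|Y}(Z_i|Y_i)}\Big\}.$$
The logarithm of each factor is bounded. Its mean is continuous in $\theta'$ and equals $I(c)\le R$ at $\theta$. The error therefore vanishes uniformly on a small neighborhood, and we may analyze a decoder that is given $Z^n$.

This decoder draws $\tilde S_i\sim p_{\hat S|ZY}(\cdot|Z_i,Y_i)$ independently. If $\psi_c=0$, it outputs $\tilde S^n$.

*Step 2: setting the type.* Otherwise $c$ is calibrated and $J(c)\succ0$. Since $g=f_1(X,Z)+f_2(Y,Z)$, the decoder can compute
$$\hat\theta=\theta+J(c)^{-1}\frac1n\sum_ig(X_i,Y_i,Z_i).$$
Under $\theta$ we have $\mathbb Eg=0$ and $\mathbb E[g\ell^\top]=J(c)$. By (1), $\hat\theta$ is therefore unbiased under every $\theta'$. Its covariance is $\Sigma_c(\theta')/n$, where $\Sigma_c$ is continuous and $\Sigma_c(\theta)=J(c)^{-1}$.

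Fix $\eta>0$. Let $T$ be $n\hat\theta+\eta\sqrt n\,G$ rounded to $\mathbb Z^k$, where $G$ is an independent standard Gaussian vector. Among the sequences whose counts of the symbols $1,\dots,k$ equal $T$, output a uniformly chosen one closest to $\tilde S^n$ in Hamming distance. If there is none, output $\tilde S^n$.

*Distortion.* The type of $\tilde S^n$ concentrates within $O(|\theta'-\theta|)$ of $q(c)=\theta$, and $T/n$ concentrates at $\theta'$. The expected fraction of changed symbols is thus $O(|\theta'-\theta|)+o(1)$. The distortion exceeds $d(c)$ by at most this order.

*Perception.* Both $S^n$ and $\hat S^n$ are exchangeable, so their TV distance equals that of their count vectors. Take any sequence of true laws $\theta_n\to\theta'$ in a small compact neighborhood of $\theta$. Add independent uniform noise on $[-\frac12,\frac12)^k$ to each count vector, subtract $n\theta_n$, and divide by $\sqrt n$. This preserves the TV distance.

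For the source, Stirling's formula shows that the resulting density converges pointwise to $\varphi_{J_S(\theta')}$. For the decoder, $\sqrt n(\hat\theta-\theta_n)$ converges weakly to $N(0,\Sigma_c(\theta'))$. After adding $\eta G$, the densities converge pointwise and are uniformly Lipschitz, so rounding does not change their limit. Also, $T$ is a valid count vector with probability tending to one.

Discarding the components with $\psi_c=0$ can only increase the positive part below. Scheffé's lemma therefore gives
$$\limsup_n D_{TV}\le\int\Big(\varphi_{J_S(\theta')}-\sum_{j:\,\psi_{c_j}\ne0}w_j\,\varphi_{(\Sigma_{c_j}(\theta')+\eta^2I)^{-1}}\Big)_+.$$
The right side is continuous in $(\theta',\eta)$, so it is at most $P+2\epsilon$ when $\eta$ and the neighborhood are small. Since the sequence $\theta_n$ was arbitrary, the bound is uniform. ∎

### C. Converse

A diagonal choice in Definition 2 gives codes with $\log|\mathcal M|\le nR+o(n)$ and the following property. For every fixed $h\in\mathbb R^k$, under $\theta+h/\sqrt n$ the distortion is at most $D+o(1)$ and the TV distance is at most $P+o(1)$. Let $\mathbb P_h$ be the corresponding law of $(U,X^n,Y^n)$, and let $W_h$ be the corresponding channel from $X$ to $Y$.

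Append to $U$ a list of $\lceil\sqrt n\rceil$ independent uniform positions, and append to $M$ the values of $X$ at these positions. The decoder ignores both, and the rate changes by $o(1)$. Let $\hat d_n$ be the average of $\bar d(X_i,Y_i,\hat S_i)$ over the list. Then $\hat d_n$ is a function of $(U,M,Y^n)$. By continuity of $\bar d$ in the source law,
$$\mathbb E_h\hat d_n\le D+o(1).\tag{4}$$

Let $K_i$ be the rectangle index of $(X_i,Y_i)$, and define
$$V_i=(U,M,Y^{i-1},X_{i+1}^n,K_i),\qquad\pi_i^h=\mathbb P_h(X_i=\cdot\mid V_i)\in\Pi,\qquad\pi_i=\pi_i^0.$$
We use the increasing filtration $\mathcal F_i=\sigma(U,X^n,Y^i)$ and the decreasing filtration $\mathcal G_i=\sigma(U,M,Y^n,X_{i+1}^n)$. The variable $V_i$ is measurable with respect to both $\mathcal F_{i-1}$ and $\mathcal G_i$. Memorylessness gives
$$\mathbb P_h(Y_i=y\mid\mathcal F_{i-1})=W_h(y|X_i),\qquad\mathbb P_h(X_i=x\mid\mathcal G_i)\propto\pi_i^h(x)W_h(Y_i|x).\tag{5}$$
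The second identity holds because $Y_{i+1}^n$ is independent of $(U,X^n,Y^i)$ given $X_{i+1}^n$.

Put $\ell_i=\ell(X_i,Y_i)$, $r_i=r_{\pi_i}(X_i,Y_i)$ and $g_i=\ell_i-r_i$. Let $\hat q_n$ be the type of $\hat S^n$, and set
$$\Delta_n=\frac1{\sqrt n}\sum_ig_i,\qquad J_n=\frac1n\sum_ig_ig_i^\top,\qquad\xi_n=(\hat d_n,\hat q_n,J_n).$$
None of these depends on $h$. Under $\mathbb P_0$, the $\ell_i$ are i.i.d. and centered, and the $r_i$ are bounded martingale differences by (3) and (5). Hence $\mathbb E_0|\Delta_n|^2=O(1)$.

**Lemma 2.** *The distance from $\xi_n$ to $\mathcal K_R$ tends to zero in $\mathbb P_0$-probability.*

*Proof:* Let $\mu_n$ be the empirical measure of the tuples $(\pi_i,X_i,Y_i,\hat S_i)$. It lives on the compact set of tuples whose first three entries belong to the same rectangle. Let $\mu$ be a subsequential limit in distribution. For continuous $F$, consider
$$F(\pi_i,X_i,Y_i)-\sum_yW(y|X_i)F(\pi_i,X_i,y),$$
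$$F(\pi_i,X_i,Y_i,\hat S_i)-\sum_x\pi_i(x|Y_i)F(\pi_i,x,Y_i,\hat S_i).$$
By (5), these are bounded forward and backward martingale differences, respectively. Their averages vanish in $L^2$. Using a countable dense family of $F$, we conclude that almost surely, under $\mu$,
$$Y\mid(\pi,X)\sim W(\cdot|X),\qquad X\mid(\pi,Y,\hat S)\sim\pi(\cdot|Y).$$
It follows that
$$\mu(x|\pi)W(y|x)=\mu(y|\pi)\,\frac{\pi(x)W(y|x)}{\sum_{x'}\pi(x')W(y|x')}.$$
Cancelling $W(y|x)>0$ shows that $\mu(x|\pi)$ is proportional to $\pi(x)$, hence equal to it. The $X$-marginal of $\mu$ is $p_X$ by the law of large numbers. Thus $\mu$ describes a test code with $Z=\pi$.

For its rate, (5) and the chain rule give
$$\prod_i\pi_i(X_i|Y_i)=\mathbb P_0(X^n\mid U,M,Y^n)=\frac{\prod_ip_\theta(X_i|Y_i)}{\mathbb P_0(M\mid U,Y^n)}.$$
The denominator is at least $e^{-\sqrt n}/|\mathcal M|$, except with probability at most $e^{-\sqrt n}$. Each $-\log\pi_i(X_i|Y_i)$ differs from $H(\pi_i(\cdot|Y_i))$ by a backward martingale difference of bounded variance. Therefore $H_\mu(X|Y,Z)\ge H(X|Y)-R$ almost surely.

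Finally, $\hat d_n-\int\bar d\,d\mu_n\to0$ in probability, because the list is independent of $(X^n,Y^n,\hat S^n)$. Both $\hat q_n$ and $J_n$ are integrals of continuous functions against $\mu_n$. By Lemma 1, every subsequential limit of $\xi_n$ lies in $\mathcal K_R$. ∎

The next lemma removes from the likelihood the part of the score that the decoder cannot see.

**Lemma 3.** *For each $h$ and all large $n$, there is a law $\mathbb Q_h$ of $(U,X^n,Y^n)$ such that:*

*(a) $(U,M,Y^n)$ has the same law under $\mathbb Q_h$ and $\mathbb P_h$;*

*(b) $\mathbb Q_h(\Omega)\le C_h\,\mathbb P_0(\Omega)^{1/4}$ for every event $\Omega$, with $C_h$ independent of $n$;*

*(c) $\log(d\mathbb Q_h/d\mathbb P_0)=h^\top\Delta_n-\frac12h^\top J_nh+o_{\mathbb P_0}(1)$.*

*Proof:* Let $r_i^h(x,y)$ be the residual of the same function $\ell$, computed with $(\pi_i^h,W_h)$ in place of $(\pi,W)$. Draw $(U,X^n)$ as under $\mathbb P_h$. Then draw $Y_1,\dots,Y_n$ successively from
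$$W_h(y|X_i)\big(1-n^{-1/2}h^\top r_i^h(X_i,y)\big).$$
By the first equation of (3), this is a probability distribution for large $n$.

(a) We show by induction that $(U,M,Y^i,X_{i+1}^n)$ has its $\mathbb P_h$-law. This is clear for $i=0$. If it holds for $i-1$, then $(V_i,X_i)$ has its $\mathbb P_h$-law. Averaging over $X_i\sim\pi_i^h$ cancels the perturbation, by the second equation of (3). So $(V_i,Y_i)$ has its $\mathbb P_h$-law, which is the claim for $i$.

(b) Write $r_i^h$ for $r_i^h(X_i,Y_i)$. We have
$$\frac{d\mathbb P_h}{d\mathbb P_0}=\prod_i\Big(1+\frac{h^\top\ell_i}{\sqrt n}\Big),\qquad\frac{d\mathbb Q_h}{d\mathbb P_h}=\prod_i\Big(1-\frac{h^\top r_i^h}{\sqrt n}\Big).$$
Their second moments, under $\mathbb P_0$ and $\mathbb P_h$ respectively, are at most $(1+O(1/n))^n$. Apply Cauchy–Schwarz twice.

(c) The $i$th factor of $d\mathbb Q_h/d\mathbb P_0$ is $1+n^{-1/2}h^\top(g_i+e_i)$, where
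$$e_i=r_i-(1+n^{-1/2}h^\top\ell_i)\,r_i^h.$$
By (1), $W(y|x)(1+n^{-1/2}h^\top\ell(x,y))$ is proportional in $y$ to $W_h(y|x)$. Hence (3) gives $\mathbb E_0[e_i\mid\mathcal F_{i-1}]=0$. The Lipschitz property gives $|e_i|=O(|\pi_i^h-\pi_i|+n^{-1/2})$.

By the chain rule for relative entropy,
$$\sum_i\mathbb E_0\,D_{KL}\big(\mathbb P_0(X_i\in\cdot\mid\mathcal G_i)\,\big\|\,\mathbb P_h(X_i\in\cdot\mid\mathcal G_i)\big)\le D_{KL}(\mathbb P_0\|\mathbb P_h)=O(1).$$
By (5), $\pi_i^h$ is recovered from $\mathbb P_h(X_i\in\cdot\mid\mathcal G_i)$ by dividing by $W_h(Y_i|\cdot)$ and normalizing. This operation is Lipschitz in both arguments, so Pinsker's inequality gives $\sum_i\mathbb E_0|e_i|^2=O(1)$. Thus $n^{-1/2}\sum_ie_i$ and $n^{-1}\sum_i|e_i|^2$ vanish in probability. Since $g_i$ and $e_i$ are bounded, a second-order expansion of the logarithm proves (c). ∎

*Completion of the converse.* Fix $\tau>0$. Draw $h$ from the density $\varphi_{\tau I}$, and then draw the data from $\mathbb Q_h$. Use $\mathbb Q_h=\mathbb P_0$ whenever $n$ is too small for $h$. Call the joint law $\bar{\mathbb Q}$. Put
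$$L_h=\frac{d\mathbb Q_h}{d\mathbb P_0},\qquad\Lambda_h=e^{h^\top\Delta_n-h^\top J_nh/2},\qquad\Omega_b=\{|\Delta_n|\le b\}.$$
On $\Omega_b$ we have $\Lambda_h\le e^{b|h|}$. By Lemma 3(b), $L_h$ is uniformly integrable, so Lemma 3(c) gives $\mathbb E_0[1_{\Omega_b}|L_h-\Lambda_h|]\to0$. This expectation is at most $1+e^{b|h|}$. Dominated convergence yields
$$\int\varphi_{\tau I}(h)\,\mathbb E_0\big[1_{\Omega_b}|L_h-\Lambda_h|\big]\,dh\to0.$$
Lemma 3(b) and Chebyshev's inequality also give $\lim_{b\to\infty}\limsup_n\bar{\mathbb Q}(\Omega_b^c)=0$.

As a function of $h$, $\varphi_{\tau I}(h)\Lambda_h$ is proportional to a Gaussian density with precision $J_n+\tau I$. Let $A$ be bounded, convex and symmetric, let $\eta\ge\tau$, and put $T_n=\sqrt n(\hat q_n-\theta)$. Replace $L_h$ by $\Lambda_h$ on $\Omega_b$, apply Anderson's inequality to the integral over $h$, change back, and let $b\to\infty$. This gives
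$$\bar{\mathbb Q}\big(T_n-h\in A,\ |\hat q_n-\theta|\le\eta\big)\le\mathbb E_{\bar{\mathbb Q}}F_\eta(\xi_n)+o(1),\tag{6}$$
where $F_\eta(\delta,q,J)=1\{|q-\theta|\le\eta\}\,\gamma_{J+\eta I}(A)$.

The central limit theorem for the type of $S^n$, together with the perception constraint, gives
$$\mathbb P_h(T_n-h\in A)\ge\gamma_{J_S}(A)-P-o(1).$$
By Lemma 3(a), the same holds under $\mathbb Q_h$. For fixed $h$ and large $n$, this event implies $|\hat q_n-\theta|\le\eta$. By Fatou's lemma, the left side of (6) is at least $\gamma_{J_S}(A)-P-o(1)$. In the same way, (4) gives $\mathbb E_{\bar{\mathbb Q}}\hat d_n\le D+o(1)$.

Let $\nu_\tau$ be a limit point of the law of $\xi_n$ under $\bar{\mathbb Q}$. By Lemmas 2 and 3(b), it is supported on $\mathcal K_R$. Let $\nu$ be a limit point of $\nu_\tau$ as $\tau\to0$. It does not depend on $A$ or $\eta$, and it satisfies the distortion bound in (2). Since $F_\eta$ is bounded and upper semicontinuous,
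$$\gamma_{J_S}(A)-P\le\int F_\eta\,d\nu.$$
Write $\psi_\nu=\int\psi_c\,\nu(dc)$. Letting $\eta\to0$ gives
$$P\ge\int_A(\varphi_{J_S}-\psi_\nu).\tag{7}$$
Intersecting with growing balls extends (7) to unbounded symmetric convex sets.

Finally, $\psi_\nu/\varphi_{J_S}$ is a nonnegative mixture of the functions $e^{u^\top(J_S-J(c))u/2}$. These are even and convex because $J(c)\preceq J_S$. Hence $A=\{\psi_\nu\le\varphi_{J_S}\}$ is symmetric and convex. With this choice, (7) is the perception bound in (2). ∎

### D. Proof of Corollary 1

Cover $\Theta$ by finitely many open neighborhoods from Definition 2. This cover has a positive Lebesgue number, and the source law is an affine function of $p_X$. From the first $m=\lceil\log n\rceil$ observations, the encoder can therefore name a neighborhood containing the true law with probability $1-o(1)$, uniformly on $\Theta$. It sends that index and applies the corresponding code to the other $n-m$ symbols.

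The decoder fills the first $m$ positions with independent draws from the type of its other outputs. Applied to a true source sample, this operation incurs TV error $O(m/\sqrt n)$. By data processing and convexity of TV, the perception loss increases by $o(1)$. So do the rate and the distortion. ∎

## Appendix B: Proof of Theorems 2 and 3

For $k=1$ and $A=[-u,u]$, we have $\gamma_J(A)=2\Phi(u\sqrt J)-1$, which is concave and nondecreasing in $J\ge0$. Also, since $\rho\le1$,
$$\Psi(\rho,\beta)=\sup_{A=[-u,u]}\big[\gamma_{J_S}(A)-\beta\,\gamma_{\rho^2J_S}(A)\big].\tag{8}$$
In particular, $\Psi$ is nonincreasing in each argument.

*Theorem 2.* For sufficiency, mix $c$ with a test code attaining $D_1(R)$. For necessity, take $\nu$ as in (2) and let $\beta$ be its mass on calibrated codes. Let $c$ be the barycenter of $\nu$ conditioned on those codes, or any calibrated member of $\mathcal K_R$ if $\beta=0$. By Lemma 1, $c\in\mathcal K_R$. The distortion bound is immediate. Jensen's inequality gives $\int_A\psi_\nu\le\beta\gamma_{J(c)}(A)$, and (8) gives the perception bound. ∎

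*Theorem 3(i).* Here $\ell=(\mathbb E[S|X,Y]-\theta)/(\theta(1-\theta))$ is already additive. So $g=\ell$ and $\rho(c)=\rho_1$ for every $c$. Apply Theorem 2.

*Theorem 3(ii).* For positive $\pi$, the solutions of (3) are the multiples of $(-1)^{x+y}/(\pi(x)W(y|x))$. Projecting $\ell$ onto this direction gives
$$\sum_{x,y}\pi(x)W(y|x)\,r_\pi(x,y)^2=\Big(\sum_{x,y}(-1)^{x+y}\ell(x,y)\Big)^2a(1-a)\,\pi(0)\pi(1).$$
This extends to all $\pi$ by continuity. For uniform $\pi$ the direction is $B-a$, so the value there is $J_S\operatorname{corr}(S,B)^2$. With $\lambda=\pi_Z(0)-\pi_Z(1)$, it follows that
$$\rho(c)^2=\rho_1^2-(1-\mathbb E\lambda^2)\operatorname{corr}(S,B)^2.\tag{9}$$
The power series of the binary entropy gives
$$I(c)=I(X;Z)-I(Y;Z)=\mathbb E\,\Gamma(\lambda^2),\qquad\Gamma(v)=\sum_{j\ge1}\frac{1-(1-2a)^{2j}}{2j(2j-1)}\,v^j.$$
The function $\Gamma$ is convex and strictly increasing, and $\Gamma((1-2t)^2)=H_b(a*t)-H_b(t)$. By Jensen's inequality, $I(c)\le R$ implies $\mathbb E\lambda^2\le(1-2t)^2$. A binary symmetric test channel of crossover $t$ attains equality. Drawing $\hat S\sim\mathrm{Ber}(\theta)$ independently makes it calibrated. Theorem 2 and the monotonicity of $\Psi$ give the claim.

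*Theorem 3(iii).* Take $\beta$ and $c$ from Theorem 2. Let $\bar c\in\mathcal K_R$ be the convex combination, with weights $\beta$ and $1-\beta$, of $c$ and a code attaining $D_1(R)$. Then $d(\bar c)\le D$. Concavity gives $\gamma_{J(\bar c)}(A)\ge\beta\gamma_{J(c)}(A)$, so (8) yields $P\ge\Psi(\rho(\bar c),1)$.

Write the conditional rate of $\bar c$ in mode $j$ as $\log2-H_b(t_j)$, with $t_j\in[0,\frac12]$. Then $R\ge I(\bar c)$ is the stated rate bound. Fano's inequality shows that the distortion in mode $j$ is at least $t_j$.

In mode 1 the score is a function of $X$, so its residual is zero. In mode 2, the calculation of (9) with $a=\frac12$ bounds the retained fraction of $J_S$ by $(1-2t_2)^2$. Hence $\rho(\bar c)^2\le(1+(1-2t_2)^2)/2$, which proves necessity.

For sufficiency, use a binary symmetric test channel of crossover $t_j$ in mode $j$. Output $Z$ in mode 1 and $Z\oplus Y'$ in mode 2. This test code is calibrated and meets all three bounds with equality. ∎
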